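\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cc}{\overline{\rm cone}\,}

\begin{document}

\title{\bf Approximate Proper Efficiency in Linear Vector Optimization via One Violated Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} N.~T.~T. Huong [arXiv:2312.01428] proved that if a linear vector optimization problem with a pointed polyhedral ordering cone has one $e$-properly efficient solution, then all its $e$-efficient solutions are $e$-properly efficient. We give a short self-contained proof. It examines a single inequality in the description of a polyhedron and takes one limit. It needs no case distinction, compactness argument or separation theorem, and it avoids the formula for the closed cone generated by a polyhedron on which the original proof rests. We also give a brief proof of Huong's two criteria for $\varepsilon$-proper efficiency, and we determine which side of the dichotomy occurs.

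\smallskip
\noindent{\bf Mathematics Subject Classification (2010).} 90C05, 90C29.

\smallskip
\noindent{\bf Key Words.} Linear vector optimization; approximate solution; Benson proper efficiency; $e$-proper efficiency; Fourier--Motzkin elimination.
\end{quote}

\section{Introduction}

At an \textit{efficient solution} of a vector optimization problem, a gain in one objective may still be obtainable at an arbitrarily small relative cost in the others. Geoffrion~\cite{Ge68} called a solution \textit{properly efficient} when this does not happen. Borwein~\cite{Bo77}, Benson~\cite{Be79} and Henig~\cite{He82} gave geometric notions of properness for general ordering cones.

\medskip
For linear problems ordered by the nonnegative orthant, properness is automatic, by a theorem of Isermann~\cite{Is74}. Pointed polyhedral cones are treated in \cite[Theorem~3.4.7]{SNT85}, and pointed closed convex cones by Bo\c t et al.~\cite{BGW10}.

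\medskip
\textit{Approximate solutions} behave differently. Approximate versions of Geoffrion's notion were studied by Li and Wang~\cite{LW98} and Liu~\cite{Liu99}, and of Benson's notion by Rong and Ma~\cite{RM00}. Tuyen \cite[Example~3.1]{Tu22} found a linear problem having $\varepsilon$-efficient solutions that are not proper. Huong \cite[Theorem~5.4]{Hu23} then showed that such a failure is always total: in a linear problem, the set of $e$-properly efficient solutions is either empty or the whole set of $e$-efficient solutions. The same paper proves two Benson-type criteria for $\varepsilon$-proper efficiency \cite[Theorem~3.3]{Hu23}, the first of which had been stated in \cite[Theorem~4.1]{ZCY15}.

\medskip
The only proof of the dichotomy known to us is the one in~\cite{Hu23}. It first removes the ordering cone from Benson's condition by a compactness argument. It then applies \cite[Theorem~19.7]{Ro70}, which describes the closed cone generated by a polyhedron as the union of the generated cone and the recession cone, and it treats the two parts separately.

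\medskip
Our main aim is to prove the dichotomy directly from the definitions. We keep Huong's plan of showing that a vector which violates Benson's condition at one $e$-efficient point violates it at every feasible point. Such a vector is a limit of multiples $t_ku^k$ of points $u^k$ of a polyhedron. Our observation is that one defining inequality of that polyhedron forces $t_k\to0$, so that translating the polyhedron leaves the limit unchanged. Our second aim is to shorten the proof of the two criteria. For this we use the description of Geoffrion's condition by a cone, found for exact solutions in Weidner \cite[Lemma~5 and Proposition~6]{We17}.

\medskip
Section~\ref{S2} contains the definitions and two elementary facts. The criteria are proved in Section~\ref{S3}, and two examples follow in Section~\ref{S4}. The main result, Theorem~\ref{main}, is proved in Section~\ref{S5}, and its proof can be read immediately after Section~\ref{S2}. No proof below relies on a cited result.

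\section{Preliminaries}\label{S2}

For a nonempty set $D\subset\R^m$, let $\cc D$ be the closure of $\{tu: t\ge0,\ u\in D\}$. A set is \textit{polyhedral} if it is the solution set of finitely many inequalities $\langle a_i,u\rangle\ge\beta_i$. Throughout, $K\subset\R^m$ is a closed convex cone which is \textit{pointed}, that is, $K\cap(-K)=\{0\}$. Given a nonempty set $X\subset\R^n$ and a map $f=(f_1,\dots,f_m):X\to\R^m$, we study the problem
\[
{\rm (VP)}\qquad\qquad \text{Minimize } f(x)\ \text{ subject to } x\in X,
\]
ordered by $K$. The problem is \textit{linear} if $f$ is affine and both $X$ and $K$ are polyhedral. For $e\in K$ and $x\in X$, put
\[
D_e(x):=f(X)+K-(f(x)-e).
\]

\begin{Definition}[See {\cite[Definitions~3.4 and~3.5]{Hu23}}]
A point $x\in X$ is \textit{$e$-efficient} if no $y\in X$ satisfies $(f(x)-e)-f(y)\in K\setminus\{0\}$. It is \textit{$e$-properly efficient} if
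\[
\cc D_e(x)\cap(-K)=\{0\}.
\]
\end{Definition}

These points form the sets $E_e$ and $E_e^{Be}$, respectively. In particular, $E:=E_0$ is the efficient solution set.

\begin{Definition}[See \cite{LW98,Liu99}]\label{geo}
Let $K=\R^m_+$ and $\varepsilon\in\R^m_+$. A point $x\in E_\varepsilon$ is \textit{$\varepsilon$-properly efficient in Geoffrion's sense}, written $x\in E_\varepsilon^{Ge}$, if some $M>0$ has the following property: for every $u\in f(X)-(f(x)-\varepsilon)$ and every $i$ with $u_i<0$, there is $j$ with $u_j>0$ and $-u_i\le Mu_j$.
\end{Definition}

\begin{Remark}[Cf.\ {\cite[Remark~2.2]{Hu23}}]\label{eff}
A point $x\in X$ lies in $E_e$ if and only if $D_e(x)$ contains no nonzero vector of $-K$. Indeed, if $y$ shows that $x\notin E_e$, then $f(y)-(f(x)-e)$ is such a vector. Conversely, if $w=f(y)+r-(f(x)-e)$ is such a vector, with $y\in X$ and $r\in K$, then $(f(x)-e)-f(y)=r-w$ lies in $K$ and is nonzero by pointedness. In particular, $E_e^{Be}\subset E_e$.
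\end{Remark}

The next fact is classical. We include its usual proof by Fourier--Motzkin elimination (see, e.g., \cite[Section~12.2]{Sc86}).

\begin{Lemma}\label{FM}
If {\rm (VP)} is linear, then $f(X)+K$ is polyhedral, and hence so is each translate $D_e(x)$.
\end{Lemma}

\begin{proof}
The set $f(X)+K$ is obtained from the polyhedral set $\{(z,x): x\in X,\ z-f(x)\in K\}$ by deleting the coordinates of $x$. So it suffices to check that deleting one coordinate $\xi$ preserves polyhedrality. Write the inequalities as $g_i(v)\le\xi$, $\xi\le h_j(v)$ and $c_l(v)\ge0$, where $g_i,h_j,c_l$ are affine functions of the remaining coordinates $v$. A suitable $\xi$ exists exactly when $g_i(v)\le h_j(v)$ and $c_l(v)\ge0$ for all $i,j,l$. This is again a finite system of affine inequalities.
\end{proof}

\section{The Two Criteria for $\varepsilon$-Proper Efficiency}\label{S3}

In this section $K=\R^m_+$, while $f$ and $X$ are arbitrary.

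\begin{Theorem}[{\cite[Theorem~3.3]{Hu23}}]\label{crit}
Let $\varepsilon\in\R^m_+$, $\bar x\in X$ and $A:=f(X)-(f(\bar x)-\varepsilon)$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $\bar x\in E_\varepsilon^{Ge}$;
\item[\rm(b)] $\cc(A+\R^m_+)\cap(-\R^m_+)=\{0\}$, that is, $\bar x\in E_\varepsilon^{Be}$;
\item[\rm(c)] $\cc A\cap(-\R^m_+)=\{0\}$.
\end{itemize}
\end{Theorem}

\begin{proof}
The function $p(u):=\max\{0,u_1,\dots,u_m\}$ is continuous, positively homogeneous and nondecreasing in each coordinate, and it vanishes exactly on $-\R^m_+$. Hence, for $M>0$, the set
\[
C_M:=\{u\in\R^m: p(-u)\le Mp(u)\}
\]
is a closed cone with $C_M+\R^m_+\subset C_M$ and $C_M\cap(-\R^m_+)=\{0\}$. In Definition~\ref{geo} it suffices to compare the smallest coordinate of $u$ with the largest, so the property required of $M$ says exactly that $A\subset C_M$. This inclusion also implies $\bar x\in E_\varepsilon$. Thus (a) holds if and only if $A\subset C_M$ for some $M>0$.

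If $A\subset C_M$, then $\cc(A+\R^m_+)\subset C_M$, so (a) implies (b). Clearly (b) implies (c). If (c) holds, then $p$ is positive on the compact set of unit vectors of $\cc A$. So there is $\delta>0$ with $p(u)\ge\delta\|u\|\ge\delta p(-u)$ for all $u\in A$. Hence $A\subset C_{1/\delta}$, which gives (a).
\end{proof}

\section{Illustrative Examples}\label{S4}

In both examples $n=m=2$ and $K=\R^2_+$. The first shows the mechanism of the main proof.

\begin{Example}[See \cite{Tu22} and {\cite[Example~4.1]{Hu23}}]
Let $X=\R^2_+$, $f(x)=(-x_1,x_2)$ and $e=(0,1)$. Then $D_e(x)=\{u: u_2\ge1-x_2\}$, so $0\in E_e$ by Remark~\ref{eff}. The vector $w=(-1,0)=\lim_k\frac1k(-k,1)$ shows that $0\notin E_e^{Be}$. In any representation $w=\lim_k t_ku^k$ with $t_k\ge0$ and $u^k\in D_e(0)$, the inequality $u_2^k\ge1$ forces $t_k\to0$. Therefore $w$ lies in the closed cone generated by any translate of $D_e(0)$, and $E_e^{Be}=\emptyset$.
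\end{Example}

The second shows that convexity cannot replace polyhedrality.

\begin{Example}
Let $X$ be the closed unit disc, $f(x)=x$ and $e=(1,0)$. For $\bar x=(-1,0)$, each $u\in D_e(\bar x)$ satisfies $u_1+u_2\ge2-\sqrt2>0$, so $\bar x\in E_e^{Be}$. The origin lies in $E_e$, because $(-1,0)$ is the only point of $X$ with $x_1\le-1$. However, the points $u^k=(1-\cos\frac1k,\,-\sin\frac1k)$ of $D_e(0)$ satisfy $ku^k\to(0,-1)$. Thus $\emptyset\ne E_e^{Be}\ne E_e$.
\end{Example}

\section{The Dichotomy in Linear Vector Optimization}\label{S5}

The following is \cite[Theorem~5.4]{Hu23}, with the value $e=0$ also allowed.

\begin{Theorem}\label{main}
Let {\rm (VP)} be linear, with pointed ordering cone $K$, and let $e\in K$. Then $E_e^{Be}=\emptyset$ or $E_e^{Be}=E_e$.
\end{Theorem}

\begin{proof}
Suppose that $E_e^{Be}\ne E_e$. Then there are $\hat x\in E_e$ and a nonzero $w\in-K$ such that
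\[
w=\lim_{k\to\infty}t_ku^k,\qquad t_k\ge0,\quad u^k\in D_e(\hat x).
\]
By Lemma~\ref{FM}, $D_e(\hat x)$ is defined by finitely many inequalities $\langle a_i,u\rangle\ge\beta_i$. After multiplying $w$ and all $t_k$ by a small positive number, we may assume that $w$ satisfies those with $\beta_i<0$. But $w\notin D_e(\hat x)$ by Remark~\ref{eff}, so for some $j$ we have
\begin{equation}\label{viol}
\langle a_j,w\rangle<\beta_j\quad\text{and}\quad\beta_j\ge0.
\end{equation}
Since $-w\in K$, the point $u^1-sw$ lies in $D_e(\hat x)$ for all $s\ge0$, whence $\langle a_j,w\rangle\le0$. Therefore
\begin{equation}\label{squeeze}
0\le t_k\beta_j\le\langle a_j,t_ku^k\rangle\longrightarrow\langle a_j,w\rangle\le0.
\end{equation}
So $\langle a_j,w\rangle=0$ and $t_k\beta_j\to0$. Now \eqref{viol} gives $\beta_j>0$, and thus $t_k\to0$.

For any $x\in X$, the points $u^k+f(\hat x)-f(x)$ lie in $D_e(x)$, and
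\[
t_k\big(u^k+f(\hat x)-f(x)\big)\longrightarrow w.
\]
Hence $x\notin E_e^{Be}$. This proves that $E_e^{Be}=\emptyset$.
\end{proof}

\begin{Remark}
This proof and the one in~\cite{Hu23} both use the polyhedrality of affine images of polyhedra. The latter also uses \cite[Lemma~2.5]{Hu23}, \cite[Corollary~9.1.2]{Ro70} and \cite[Theorem~19.7]{Ro70}. The first two could be avoided by rearranging that argument, but the third is what identifies the vectors gained by closing the cone. Here \eqref{viol} and \eqref{squeeze} replace that theorem, its proof, and the two cases to which it leads.
\end{Remark}

With a little more work one can tell which alternative occurs. The second half of the next proof is the usual argument for finding a vertex of a polyhedron. The link between $E=\emptyset$ and recession directions in $-K$ is known; see, e.g., the proof of \cite[Theorem~5]{BGW10}.

\begin{Proposition}\label{which}
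Under the assumptions of Theorem~\ref{main}, $E_e^{Be}=E_e$ if $E\ne\emptyset$, and $E_e^{Be}=\emptyset$ if $E=\emptyset$.
\end{Proposition}

\begin{proof}
Put $P:=f(X)+K$. Suppose that $E_e^{Be}\ne E_e$, and keep the notation of the preceding proof. Since $t_k\to0$, the inequalities $\langle a_i,t_ku^k\rangle\ge t_k\beta_i$ give $\langle a_i,w\rangle\ge0$ for all $i$. Hence $D_e(\hat x)+w\subset D_e(\hat x)$, or equivalently $P+w\subset P$. So $w\in D_0(x)$ for all $x\in X$, and $E=\emptyset$ by Remark~\ref{eff}. This proves the first assertion.

Now let $E=\emptyset$. Fix a finite system of inequalities defining $P$. Choose a point $z=f(x)+r$ of $P$, with $x\in X$ and $r\in K$, at which as many of them as possible are active. As $x\notin E$, there is $y\in X$ with $v:=f(y)-f(x)\in(-K)\setminus\{0\}$. Both $z+v$ and $z-v$ lie in $P$, so every inequality active at $z$ is active on the whole line $z+\R v$. This line is contained in $P$. Otherwise its intersection with $P$ would have an endpoint, at which a further inequality would be active. Consequently, for every $x'\in X$,
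\[
v=\lim_{k\to\infty}\tfrac1k\big(z+kv-(f(x')-e)\big)\in\cc D_e(x').
\]
Thus $E_e^{Be}=\emptyset$.
\end{proof}

For $e=0$, Proposition~\ref{which} gives the classical equality $E_0^{Be}=E$ of \cite{Is74,SNT85}. Together with Theorem~\ref{crit}, it also gives the following form of \cite[Theorem~5.5]{Hu23}.

\begin{Corollary}
Let {\rm (VP)} be linear with $K=\R^m_+$, and let $\varepsilon\in\R^m_+$. Then $E_\varepsilon^{Ge}=E_\varepsilon^{Be}$. This set equals $E_\varepsilon$ if {\rm (VP)} has an efficient solution, and it is empty otherwise.
\end{Corollary}

\begin{thebibliography}{99}

\bibitem{Be79} H. P. Benson, \textit{An improved definition of proper efficiency for vector maximization with respect to cones}, J. Math. Anal. Appl.~71 (1979), 232--241.

\bibitem{Bo77} J. M. Borwein, \textit{Proper efficient points for maximizations with respect to cones}, SIAM J. Control Optim.~15 (1977), 57--63.

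\bibitem{BGW10} R. I. Bo\c t, S.-M. Grad, G. Wanka, \textit{Classical linear vector optimization duality revisited}, arXiv:1005.1151 (2010).

\bibitem{Ge68} A. M. Geoffrion, \textit{Proper efficiency and the theory of vector maximization}, J. Math. Anal. Appl.~22 (1968), 618--630.

\bibitem{He82} M. I. Henig, \textit{Proper efficiency with respect to cones}, J. Optim. Theory Appl.~36 (1982), 387--407.

\bibitem{Hu23} N. T. T. Huong, \textit{Approximate proper efficiency in vector optimization via Benson's approach}, arXiv:2312.01428 (2023).

\bibitem{Is74} H. Isermann, \textit{Proper efficiency and the linear vector maximum problem}, Oper. Res.~22 (1974), 189--191.

\bibitem{LW98} Z. Li, S. Wang, \textit{$\varepsilon$-approximate solutions in multiobjective optimization}, Optimization~44 (1998), 161--174.

\bibitem{Liu99} J.-C. Liu, \textit{$\varepsilon$-properly efficient solutions to nondifferentiable multiobjective programming problems}, Appl. Math. Lett.~12 (1999), 109--113.

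\bibitem{Ro70} R. T. Rockafellar, \textit{Convex Analysis}, Princeton University Press, Princeton, 1970.

\bibitem{RM00} W. D. Rong, Y. Ma, \textit{$\varepsilon$-properly efficient solutions of vector optimization problems with set-valued maps}, OR Trans.~4 (2000), 21--32.

\bibitem{SNT85} Y. Sawaragi, H. Nakayama, T. Tanino, \textit{Theory of Multiobjective Optimization}, Academic Press, Orlando, 1985.

\bibitem{Sc86} A. Schrijver, \textit{Theory of Linear and Integer Programming}, John Wiley \& Sons, Chichester, 1986.

\bibitem{Tu22} N. V. Tuyen, \textit{A note on approximate proper efficiency in linear fractional vector optimization}, Optim. Lett.~16 (2022), 1835--1845.

\bibitem{We17} P. Weidner, \textit{Proper efficiency and cone efficiency}, arXiv:1705.11124 (2017).

\bibitem{ZCY15} K. Q. Zhao, G. Y. Chen, X. M. Yang, \textit{Approximate proper efficiency in vector optimization}, Optimization~64 (2015), 1777--1793.

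\end{thebibliography}
\end{document}
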